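\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,booktabs}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\fD}{\mathfrak D}
\newcommand{\fc}{\mathfrak c}
\newcommand{\bO}{\mathbb O}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Beyond Well-Conditioned PSRs: Learning Partially Observable Systems with a Hidden Context}}
\author{Claude}
\date{Autonomous unpublished manuscript}

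\begin{document}
\maketitle

\begin{abstract}
General guarantees for partially observable reinforcement learning assume that the system is \emph{well-conditioned}: whatever matters about the past can be measured by a few known experiments. This can fail when each episode is run in one of $M$ environments and the learner is not told which. We give a learning theory for this setting that assumes no separation between the environments.

We introduce a hierarchy of conditions whose first level contains the well-conditioned predictive state representations (PSRs). We show that a variant of optimistic maximum likelihood estimation learns low-rank systems at every fixed level from polynomially many episodes. Mixtures of $M$ low-rank MDPs, of $M$ multi-step decodable POMDPs, and of $M$ observable POMDPs with a common unknown sensor all lie at level $M+2$. They are therefore learnable from $\mathrm{poly}^{O(M)}$ episodes, with no dependence on the number of observations, and the exponent is optimal up to a constant. Such a result was previously known for tabular MDPs.

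We also show where tractability ends. For a fixed number $M\ge2$ of observable POMDPs with \emph{different} sensors, quasi-polynomially many episodes are sufficient and necessary. A mixture of two 2-step observable POMDPs can require exponentially many.
\end{abstract}

\section{Introduction}

An agent rarely meets the same environment in every episode. A treatment policy meets patients of several unrecorded types, and a dialogue system meets users with different intentions. The simplest model of this draws one of $M$ environments at the start of each episode and never discloses the choice. We call the choice the \emph{context}. Each environment may itself have hidden states and a very large observation space.

The general theory of partially observable reinforcement learning (RL) rests on a conditioning assumption. Liu, Netrapalli, Szepesv\'ari and Jin \cite{omle} proved that Optimistic Maximum Likelihood Estimation (OMLE) learns all \emph{well-conditioned} predictive state representations (PSRs), which include observable and multi-step decodable POMDPs. A hidden context can destroy this property, because two contexts may behave identically until the agent reaches a remote part of the environment. This raises three challenges.

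\paragraph{Challenge 1: Learning when the informative experiments are unknown.}
In a well-conditioned PSR, a known set of action sequences tests every candidate model. With a hidden context, each candidate may need its own long adaptive experiment. Combination locks have the same feature and are intractable \cite{kal}. We need a property that separates the two.

\paragraph{Challenge 2: Contexts on top of rich observations and hidden states.}
Kwon, Mannor, Caramanis and Efroni \cite{kwon24} showed that mixtures of a constant number of tabular MDPs are learnable. Their analysis tracks visits to tuples of observed states. This is not possible when observations never repeat or the states are hidden.

\paragraph{Challenge 3: Deciding which tractable classes survive a context.}
Well-conditioning treats decodable, observable and multi-step observable POMDPs alike. It is not clear whether they remain alike once a single bit is hidden from the learner.

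\subsection{Overview of our results}

\begin{itemize}
\item We define \emph{conditioning of order $k$} (Condition \ref{cond:order}). Well-conditioned PSRs have order one. A variant of OMLE learns every low-rank class of order $k$ from $\mathrm{poly}^{O(k)}$ episodes, for all reward functions at once (Theorem \ref{thm:main}).
\item A system that is observable except for a static context with $M$ values has order $M+2$ (Theorem \ref{thm:context}). The contexts can be arbitrarily similar, arbitrarily rare, or unidentifiable.
\item We obtain the upper and lower bounds in Table \ref{tab}. At $M=2$, classes that are all polynomially learnable at $M=1$ split into polynomial, quasi-polynomial and exponential ones.
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Each of the $M$ environments is & Upper bound & Lower bound\\
\midrule
a rank-$r$ MDP & $(MrAH)^{O(M)}/\varepsilon^2$ & $A^{\Omega(M)}$ \cite{kwon21}\\
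$L$-step decodable & $(MSHA^L/\varepsilon)^{O(M)}$ & $A^{\Omega(LM)}$\\
$\alpha$-observable, common sensor & $(MSAH/(\alpha\varepsilon))^{O(M)}$ & $A^{\Omega(M)}$ \cite{kwon21}\\
$\alpha$-observable, own sensor & $A^{O(M^2\alpha^{-4}\log(MSAH/\varepsilon))}$ & $A^{\Omega(\alpha^{-1}\log(1/\varepsilon))}$ at $M=2$\\
2-step observable & & $2^{\Omega(H)}$ at $M=2$\\
\bottomrule
\end{tabular}
\caption{Episodes needed with $S$ states per environment, $A$ actions, horizon $H$ and accuracy $\varepsilon$. Upper bounds omit logarithms and the log-bracketing number of the class. Section \ref{sec:sub} gives the parameter ranges for the lower bounds.}
\label{tab}
\end{table}

\subsection{Technical contribution}

\begin{itemize}
\item \textbf{Expansion in null segments.} Call a signed combination of trajectory segments \emph{null} if it vanishes on the true system, whatever comes before and after. We expand a model's error under a well-covered policy into terms that can be measured, plus a remainder containing $k$ null segments in a row. This step uses only low rank.
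\item \textbf{A Gram matrix bound for the remainder.} Given the states between the segments, each null segment becomes a function of the context. In a model that fits the data these functions are nearly orthogonal. There are only $M$ contexts, so at most $M$ of the functions can be large, and a product of $M+2$ of them is small. No component of the mixture is ever identified.
\item \textbf{Exploration with recorded histories.} A policy started in mid-episode needs a past to condition on. We supply pasts recorded in earlier episodes. Whenever the policies collected so far are inadequate, one such continuation doubles a bounded determinant.
\end{itemize}

\subsection{Related works}

\paragraph{Learning POMDPs and PSRs.}
Polynomial guarantees are known for weakly revealing POMDPs \cite{jin20,liu22}, decodable POMDPs \cite{efroni}, and well-conditioned or stable PSRs \cite{omle,cbm,zhan}. These frameworks handle latent MDPs, including low-rank ones, if short tests are assumed to distinguish the contexts \cite{cbm}. We use the confidence sets of \cite{liu22,omle}, the reward-free selection rule and $\ell_1$ matrix inverse of \cite{omle}, barycentric spanners \cite{ak}, and filter stability \cite{gmr}.

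\paragraph{Latent MDPs.}
Kwon et al.\ \cite{kwon21} proved that mixtures of $M$ MDPs require a number of episodes exponential in $M$. Upper bounds were obtained when only the rewards depend on the context \cite{kwon23}, and when the contexts are separated \cite{kwon21,cdgr}.

The closest work is \cite{kwon24}, which learns any tabular latent MDP from $(MSAH)^{O(M)}/\varepsilon^2$ episodes, up to logarithms. Two ideas that we use come from that paper: running OMLE on concatenations of earlier policies with random actions at the joints, and reducing to memoryless policies for MDP components. Our analysis is different. To our knowledge, all four upper bounds in Table \ref{tab} are new outside the tabular, fully observed case. Closure of POMDP subclasses under hidden mixtures has also been studied for the complexity of planning \cite{bovy}.

\section{Preliminaries}

\subsection{Sequential decision making}

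At each step $h\in[H]$ the agent sees $o_h\in\mathcal O$ and then chooses $a_h\in\mathcal A$. Here $|\mathcal A|=A\ge2$, and $\mathcal O$ is finite but may be arbitrarily large. The reward at each step is a known function of the observation, with values in $[0,1]$.

For a set $I$ of steps, let $\cW_I=(\mathcal O\times\mathcal A)^I$ be the set of \emph{words} on $I$, and let $e_\omega$ be the indicator function of a word $\omega$. A \emph{system} is a function on $\cW_{[H]}$ of the form $P(\tau)=\prod_hP(o_h\mid o_{1:h-1},a_{1:h-1})$.

\paragraph{Policies and norms.}
A \emph{policy on $I$} chooses the actions in $I$ while seeing only the steps in $I$. We identify it with the function $\pi(\omega)$ that multiplies its action probabilities along $\omega$. We write $\unif$ for the uniform policy and $\pi(\cdot\mid\sigma)$ for the continuation of $\pi$ after a prefix $\sigma$.

A \emph{weight} is a nonnegative function bounded by a convex combination of policies. Tensor products of policies on disjoint sets of steps are policies, and likewise for weights. For a weight $p$, put
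\[
\nm g_p=\sum_\omega p(\omega)|g(\omega)|,\qquad \nm g_{\max}=\max_\pi\nm g_\pi .
\]
Thus $\frac12\nm{P-P'}_\pi$ is the total variation distance between two systems under $\pi$.

\paragraph{Rank and null functions.}
The \emph{rank} of a function $g$ on words is the largest rank of the matrices $g(\text{prefix},\text{suffix})$ over all cut points. A POMDP with $S$ states has rank at most $S$, and rank is subadditive. If $u$ is a function on prefixes, write $g[u]=\sum_\omega u(\omega)g(\omega,\cdot)$. A function $d$ on $\cW_I$, for an interval $I$, is \emph{null for $P$} if
\[
\sum_{\omega\in\cW_I}d(\omega)P(\sigma,\omega,\sigma')=0\quad\text{for every prefix $\sigma$ and suffix $\sigma'$.}
\]

\subsection{Model-based function approximation}

The learner knows a class $\{P_\theta\}_{\theta\in\Theta}$ containing the true system $P^\star=P_{\theta^\star}$. Let $\mathcal N_\Theta(x)$ be its bracketing number in $\nm\cdot_{\max}$. We fix $\fc\ge1$ such that $\log\mathcal N_\Theta(x)\le\fc\log(2/x)$ for $x\in(0,1]$, and write $\tilde\fc=\fc\log(2\fc)$. For a finite class, $\fc=O(\log(2|\Theta|))$.

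\paragraph{Learning objective.}
A model $\theta$ is \emph{$\varepsilon$-accurate} if $\frac12\nm{P_\theta-P^\star}_{\max}\le\varepsilon$. Planning in it gives a $2H\varepsilon$-optimal policy for every reward function. Our upper bounds output an $\varepsilon$-accurate model with probability at least $1-\delta$, where $\varepsilon,\delta\in(0,1/4]$. Our lower bounds apply to the easier task of finding an $\varepsilon$-optimal policy with probability $1/2$.

\section{Optimistic MLE with Splicing}

\subsection{Algorithm}

For each step $t$, the algorithm keeps a \emph{library} $\cC_t$ of policies on $[t,H]$. The library starts with one known policy $\nu_t$, which is uniform except in Proposition \ref{prop:psr}. A \emph{$k$-splice} selects at most $k+1$ disjoint intervals, follows a member of $\cC_t$ on each selected interval $[t,h]$, and acts uniformly elsewhere.

\begin{algorithm}[h]
\caption{\textsc{Spliced OMLE} $(\Theta,k,\varepsilon,N,n,\beta)$}\label{alg}
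\begin{algorithmic}[1]
\STATE \textbf{initialize:} $\cC_t=\{\nu_t\}$ for $t\in[H]$, and $\fD=\emptyset$
\LOOP
\STATE execute every $k$-splice $\psi$ for $N$ episodes, and add the pairs $(\psi,\tau)$ to $\fD$
\STATE $\cB\leftarrow\{\theta:\sum_{\fD}\log P_\theta(\tau)\ge\sup_{\theta'}\sum_{\fD}\log P_{\theta'}(\tau)-\beta\}$
\IF{$\nm{P_\theta-P_{\theta'}}_\pi\le2\varepsilon$ for all $\theta,\theta'\in\cB$ and all $\pi$}
\STATE \textbf{output} any $\theta\in\cB$ and stop
\ENDIF
\STATE pick a policy $\pi$ that violates this test, execute it for $n$ episodes, and add them to $\fD$
\STATE for each of these trajectories $\tau$ and each $t$, add $\pi(\cdot\mid\tau_{1:t-1})$ to $\cC_t$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

A library policy acts as if its recorded prefix had just occurred, whatever happened earlier in the current episode. Unlike the exploration policies of \cite{omle}, a splice combines policies from different iterations.

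\subsection{Theoretical guarantees}

Well-conditioning says that a signed combination of histories that is invisible to the known tests is invisible to every policy. We ask for this conclusion only after $k$ invisible segments in a row.

\begin{definition}[Chain]
A \emph{chain} of length $k$ with window $L\ge0$ consists of:
\begin{itemize}
\item consecutive intervals $I_1,J_1,\dots,I_k,J_k$ starting at step 1, where $I_i\ne\emptyset$ and $|J_i|=L$, except that the end of the episode may cut $J_k$ short;
\item a weight $p_i$ on each $I_i$, and a policy $\chi$ on $J=\bigcup_iJ_i$;
\item functions $d_i$ on $\cW_{I_i}$ with $|d_i|\le p_i$, where $d_i$ may depend on the words $v_1,\dots,v_{i-1}$ in the earlier windows.
\end{itemize}
For $v\in\cW_J$, write $g_v=g[d_1\otimes e_{v_1}\otimes\dots\otimes d_k\otimes e_{v_k}]$. If the chain ends at a step $t<H$, its \emph{probes} are the weights $p_1\otimes\dots\otimes p_k\otimes\chi'\otimes\nu_{t+1}$, where $\chi'$ is any policy on $J$.
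\end{definition}

\begin{condition}[Conditioning of order $k$]\label{cond:order}
Let $k\ge1$ and $\kappa\ge1$. A system $P$ is \emph{$(k,L,\kappa,\eta)$-conditioned} if the following holds. For every chain of length $k$ with window $L$ that ends before step $H$, and every system $P'$ for which all the $d_i$ are null,
\[
\sum_v\chi(v)\nm{P_v}_{\max}\le\kappa\Big(\eta+\max_{\text{probes }\psi}\nm{P-P'}_\psi\Big).
\]
\end{condition}

\begin{theorem}\label{thm:main}
Suppose that every model in $\Theta$ has rank at most $R$ and is $(k,L,\kappa,\eta)$-conditioned. Let $\Gamma=2\kappa(8R^3AH)^k$, and suppose $\eta\le\varepsilon/(8\Gamma)$. With $N,n,\beta$ chosen as in Appendix \ref{app:main}, with probability at least $1-\delta$, Algorithm \ref{alg} outputs an $\varepsilon$-accurate model after at most
\[
\kappa^2\,\tilde\fc\,\Big(\frac{kRHA^{L+1}\log(\kappa/\delta)}{\varepsilon}\Big)^{O(k)}
\]
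episodes.
\end{theorem}

The tolerance $\varepsilon/(8\Gamma)$ has no factor $A^{-L}$. This lets us treat systems that forget their past only approximately, by lengthening the window.

The first level of the hierarchy recovers the polynomial learnability of well-conditioned PSRs, with a larger polynomial than in \cite{omle}.

\begin{proposition}\label{prop:psr}
Consider a $\gamma$-well-conditioned PSR with at most $Q$ core action sequences at each step. Let $\nu_t$ play a uniformly chosen core action sequence starting at step $t$, and then act uniformly. Then the PSR is $(1,0,\max\{1,Q/\gamma\},0)$-conditioned.
\end{proposition}

\section{Sequential Decision Making with a Hidden Context}

We now show that a static context raises the order by only a bounded amount.

\begin{definition}[$M$-context system]
An \emph{$M$-context system with memory $L\ge1$ and read-out norm $\Lambda$} evolves as follows. A context $m\in[M]$ is drawn with probability $w_m$. States $s_1,s_2,\dots$ in a finite set of any size are then generated. The conditional law of $s_h$ depends only on $m$, on $h$, and on the last $L$ state--action pairs.

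The observation is drawn from $\bO_h(\cdot\mid s_h)$. The \emph{sensor} $\bO_h$ does not depend on $m$, and it has a left inverse $G_h$ with $\nm{G_h}_{1\to1}\le\Lambda$.
\end{definition}

The learner knows none of $w$, the transitions, or the sensors.

\begin{theorem}\label{thm:context}
Let $\widetilde P$ be an $M$-context system with memory $L$ and read-out norm $\Lambda$. Every system $P$ with $\nm{P-\widetilde P}_{\max}\le\eta$ is $(M+2,L,\kappa,\eta)$-conditioned, with $\kappa=2M(A\Lambda)^{(M+2)L}$. If all the sensors of $\widetilde P$ are the identity, one can take $\kappa=2M$.
\end{theorem}

The number $M+2$ comes from the following consequence of diagonal dominance.

\begin{lemma}\label{lem:gram}
For any $W:[M]\to[0,\infty)$ and $\xi_1,\dots,\xi_{M+2}:[M]\to[-1,1]$,
\[
\sum_mW(m)\prod_i|\xi_i(m)|\le M\max_{i\ne j}\Big|\sum_mW(m)\xi_i(m)\xi_j(m)\Big| .
\]
\end{lemma}

\begin{proof}
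Let $K_{ij}=\sum_mW(m)\xi_i(m)\xi_j(m)$ and $\zeta=\max_{i\ne j}|K_{ij}|$. Every principal submatrix of size $M+1$ is singular. It is therefore not strictly diagonally dominant, so it has a diagonal entry at most $M\zeta$. Applying this twice gives $i\ne j$ with $K_{ii},K_{jj}\le M\zeta$. By Cauchy--Schwarz, the left side is at most $\sqrt{K_{ii}K_{jj}}$.
\end{proof}

\section{Important Subclasses}\label{sec:sub}

In this section every model in $\Theta$ is a mixture $\sum_{m=1}^Mw_mP_m$ with arbitrary mixing probabilities. We write $\iota=\log(1/\delta)$. Proofs not given here are in Appendix \ref{app:sub}.

\subsection{Low-rank MDPs}

In a rank-$r$ MDP \cite{flambe}, $P_h(o'\mid o,a)=\ip{\phi_h(o,a)}{\mu_h(o')}$ for unknown features in $\mathbb R^r$. Each context may have its own features. Block MDPs with context-dependent decoders are a special case.

\begin{theorem}\label{thm:mdp}
Mixtures of $M$ rank-$r$ MDPs can be learned from
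\[
\big(MrAH\log(1/(\varepsilon\delta))\big)^{O(M)}\,\tilde\fc/\varepsilon^2
\]
episodes, by restricting Algorithm \ref{alg} to memoryless policies.
\end{theorem}

This replaces the number of states in the bound of \cite{kwon24} by the rank.

\subsection{Multi-step decodable POMDPs}

A POMDP is \emph{$L$-step decodable} if $s_h$ is a function of $o_h$ and the preceding $L-1$ observation--action pairs \cite{efroni}. The law of its next observation then depends only on the last $L$ pairs. Taking the observations as states, a mixture of such POMDPs is an $M$-context system with identity sensors. Theorems \ref{thm:main} and \ref{thm:context} apply with $R=MS$ and $\eta=0$.

\begin{corollary}
Mixtures of $M$ POMDPs that are $L$-step decodable and have $S$ states can be learned from $(MSHA^L\iota/\varepsilon)^{O(M)}\,\tilde\fc$ episodes.
\end{corollary}

The product $LM$ in the exponent is necessary. The case $L=1$ below is the construction of \cite{kwon21}.

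\begin{proposition}\label{prop:lower}
Let $H>L(M-1)$ and $\varepsilon\le1/(4M)$. Mixtures of $M$ four-state $L$-step decodable POMDPs require at least $A^{L(M-1)}/2-1$ episodes.
\end{proposition}

\subsection{Observable POMDPs}

A POMDP is \emph{$\alpha$-observable} if $\nm{\bO_h(b-b')}_1\ge\alpha\nm{b-b'}_1$ for all $h$ and all distributions $b,b'$ on its $S$ states. Such a sensor has a left inverse of norm $O(S/\alpha)$ \cite[Appendices G and H]{omle}. If the contexts share their sensors, Theorems \ref{thm:main} and \ref{thm:context} apply with $L=1$, $R=MS$ and $\eta=0$.

\begin{corollary}
Mixtures of $M$ POMDPs with a common unknown $\alpha$-observable sensor at each step can be learned from $(MSAH\iota/(\alpha\varepsilon))^{O(M)}\,\tilde\fc$ episodes.
\end{corollary}

If the context also changes the sensor, no single left inverse is available. The sample complexity then changes in kind.

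\begin{theorem}\label{thm:own}
Consider mixtures of $M$ POMDPs that are $\alpha$-observable, each with its own sensors.
\begin{enumerate}
\item[(a)] They can be learned from $A^{O(M^2\alpha^{-4}\log(MSAH/\varepsilon))}\,\iota^{O(M)}\,\tilde\fc$ episodes.
\item[(b)] Let $M=2$, $S=|\mathcal O|=4$ and $\alpha\le1/8$. Then at least $A^\ell/2-1$ episodes are required, where
\[
\ell=\min\Big\{H-1,\Big\lfloor\frac{\log(1/(4\varepsilon))}{8\alpha}\Big\rfloor\Big\}.
\]
\end{enumerate}
\end{theorem}

For fixed $M,\alpha$ and $A$, the upper bound is polynomial in $S,H$ and $1/\varepsilon$. Now fix only $M\ge2$ and $\alpha\le1/8$, and let $A,H,1/\varepsilon$ be polynomially related to a parameter $x$, with $S$ and $\fc$ at most polynomial in $x$. The two bounds then agree at $x^{\Theta(\log x)}$.

\subsection{Multi-step observable POMDPs}

In a \emph{2-step $\alpha$-observable} POMDP, the observability inequality is required only of the matrix with entries $P(o_h,o_{h+1}\mid s_h,a_h)$, whose rows are indexed by $(o_h,a_h,o_{h+1})$. Measuring the state may now destroy it.

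\begin{theorem}\label{thm:two}
Let $A\ge3$ and $\varepsilon\le1/4$. Mixtures of two five-state 2-step $1$-observable POMDPs require at least $(A-1)^{H-1}/2-1$ episodes, even with a common known sensor.
\end{theorem}

These components are well-conditioned PSRs \cite{omle}. So our positive results cannot extend to mixtures of arbitrary well-conditioned PSRs.

\section{Conclusion}

Well-conditioning is the first level of a hierarchy in which every fixed level is learnable. A hidden context with $M$ values costs about $M$ levels when the rest of the state can be read without disturbing it and without knowing the context. If either proviso is dropped, one hidden bit can make the cost superpolynomial.

Our algorithm, like OMLE, is not computationally efficient. We obtain the rate $\varepsilon^{-2}$ only for MDP components, and the powers of $M$ and $\alpha$ in Theorem \ref{thm:own} do not match. The lower bound in Proposition \ref{prop:lower} uses accuracy of order $1/M$, and we do not know the dependence on $M$ at constant accuracy.

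\appendix

\section{Proofs for Optimistic MLE with Splicing}\label{app:main}

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Proof outline.}
Step 1 represents each segment by a spanner. Step 2 extracts one null segment from the error of a model. Step 3 repeats this $k$ times and applies Condition \ref{cond:order}. Step 4 bounds the number of iterations. The spanners appear only in the analysis.

\paragraph{STEP 1. Spanners for segments.}
Fix a system $P^\circ$ of rank at most $R$. For a nonempty interval $I$, let $\cL_I$ be the span of the functions $\omega\mapsto P^\circ(\sigma,\omega,\sigma')$ on $\cW_I$. It is enough to let $\sigma$ range over $R$ prefixes and $\sigma'$ over $R$ suffixes, so $\dim\cL_I\le R^2$. The null functions form the orthogonal complement of $\cL_I$.

Let $\cU_I$ be a compact set spanning all functions on $\cW_I$, and fix a basis $(\ell_j)$ of $\cL_I$. Choose $\dim\cL_I$ elements $u_{I,i}\in\cU_I$ to maximize
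\[
\Delta_I=\big|\det(\ip{u_{I,i}}{\ell_j})_{ij}\big|>0 .
\]
Let $(c_{I,j})$ be the basis of $\cL_I$ dual to $(u_{I,j})$. By Cramer's rule,
\begin{equation}\label{eq:cramer}
\text{replacing $u_{I,j}$ by $u$ multiplies the determinant by $\ip u{c_{I,j}}$.}
\end{equation}
For $\omega\in\cW_I$, put $\widehat e_\omega=\sum_jc_{I,j}(\omega)u_{I,j}$. Then $e_\omega-\widehat e_\omega$ is orthogonal to every $c_{I,j}$, so it is null. For the empty interval use the single pair $u=c=1$.

For $I=[t,h]$, define
\[
p_I=\frac1{2R^2}\Big(\sum_j|u_{[t,h-1],j}|\otimes\unif+\sum_j|u_{I,j}|\Big),
\qquad
\cZ_I=\{d\text{ null for }P^\circ:\ |d|\le p_I\}.
\]

\paragraph{STEP 2. Extracting one null segment.}
Fix a policy $\pi$ and a number $b\ge1$. For $t\le H$, call a prefix $\sigma\in\cW_{[1,t-1]}$ \emph{bad} if $\nm{c_{[t,h],j}}_{\pi(\cdot\mid\sigma)}>b$ for some $h\ge t$ and some $j$. For $t\le H+1$, define a seminorm on functions on $\cW_{[t,H]}$ by
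\[
F_t(g)=\max_{\sigma\in\cW_{[1,t-1]}}\sum_\omega\pi(\omega\mid\sigma)\,
\mathbf 1\{\text{no prefix of $\sigma\omega$ is bad}\}\,|g(\omega)| .
\]
Clearly $F_t(g)\le\nm g_{\max}$. Splitting $\omega$ after step $h$ gives
\begin{equation}\label{eq:window}
F_t(g)\le\max_{\chi\text{ a policy on }[t,h]}\ \sum_{v\in\cW_{[t,h]}}\chi(v)F_{h+1}(g[e_v]).
\end{equation}

\begin{lemma}\label{lem:expand}
If $t\le H$ and $g$ has rank at most $2R$, then
\[
F_t(g)\le b\sum_j\big|g[u_{[t,H],j}]\big|+4bAR^3\sum_{h=t}^H\max_{d\in\cZ_{[t,h]}}F_{h+1}(g[d]).
\]
\end{lemma}

\begin{proof}
For $\omega\in\cW_{[t,h]}$, let $d_\omega=\widehat e_{\omega_{t:h-1}}\otimes e_{\omega_h}-\widehat e_\omega$. Each of the two terms differs from $e_\omega$ by a null function, so $d_\omega$ is null. For $\omega\in\cW_{[t,H]}$, telescoping gives
\[
e_\omega=\widehat e_\omega+\sum_{h=t}^Hd_{\omega_{t:h}}\otimes e_{\omega_{h+1:H}} .
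\]
Let $\sigma$ attain the maximum in $F_t(g)$. If $\sigma$ is bad, then $F_t(g)=0$. Otherwise, pairing the identity with $g$ and summing gives
\begin{equation}\label{eq:tel}
F_t(g)\le b\sum_j\big|g[u_{[t,H],j}]\big|
+\sum_{h=t}^H\ \sum_{\omega\in\cW_{[t,h]}}\pi(\omega\mid\sigma)F_{h+1}(g[d_\omega]).
\end{equation}

Fix $h$. We bound the probability of the last action by one in the first term of $d_\omega$, and use that $\sigma$ is not bad. This gives the pointwise inequality
\[
\sum_\omega\pi(\omega\mid\sigma)|d_\omega|
\le bA\sum_j|u_{[t,h-1],j}|\otimes\unif+b\sum_j|u_{[t,h],j}|
\le2bAR^2\,p_{[t,h]} .
\]
Hence every signed sum $\sum_\omega\pm\pi(\omega\mid\sigma)d_\omega$ lies in $2bAR^2\,\cZ_{[t,h]}$.

The functions $g[d_\omega]$ lie in a space of dimension at most $2R$. By Auerbach's lemma, this space carries at most $2R$ linear functionals $\varphi_i$ with $|\varphi_i|\le F_{h+1}\le\sum_i|\varphi_i|$. Consequently, any vectors $x_\omega$ in it satisfy
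\[
\sum_\omega F_{h+1}(x_\omega)\le2R\max_{\pm}F_{h+1}\Big(\sum_\omega\pm x_\omega\Big).
\]
Apply this to $x_\omega=\pi(\omega\mid\sigma)g[d_\omega]$ in \eqref{eq:tel}.
\end{proof}

\paragraph{STEP 3. Accuracy on splices implies accuracy away from bad prefixes.}
Set $\lambda=\varepsilon/(16\Gamma)$, $P^\circ=P^\star$ and $b=2$. For $I=[t,h]$, let $\cU_I$ consist of the functions $u$ of either of two kinds:
\begin{itemize}
\item $|u|\le\psi$, where $\psi$ is the restriction to $I$ of a member of $\cC_t$;
\item $|u|\le\lambda\psi$, where $\psi$ is any policy on $I$.
\end{itemize}

\begin{lemma}\label{lem:splice}
Let $f=P_\theta-P^\star$, and suppose $\nm f_\psi\le2\lambda A^{-kL}$ for every $k$-splice $\psi$. Then $F_1(f)\le\varepsilon/4$ for every policy $\pi$.
\end{lemma}

\begin{proof}
Call a chain \emph{canonical} if $p_i=p_{I_i}$ and $d_i\in\cZ_{I_i}$ for all $i$. Consider a canonical chain of length $j\le k$ ending at step $t$. Let $q$ be $\nu_{t+1}$ or one of the weights $|u_{[t+1,H],i}|$, and take $q=1$ if $t=H$. Then, for every policy $\chi'$ on $J$,
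\begin{equation}\label{eq:probe}
\nm f_{p_1\otimes\dots\otimes p_j\otimes\chi'\otimes q}\le2\lambda .
\end{equation}
To see this, expand each $p_i$, whose coefficients sum to at most one. A product containing an element of the second kind is at most $\lambda$ times a policy, and $\nm f_{\max}\le2$. Every other product is at most $A^{kL}$ times a $k$-splice, because $\chi'\le A^{kL}\unif$.

Let $X_j$ be the supremum of $\sum_v\chi(v)F_{t+1}(f_v)$ over canonical chains of length $j$, where $t$ is the last step of the chain. Put $X_j=0$ if there is no such chain. Thus $X_0=F_1(f)$. A chain ending at $H$ has value at most $2\lambda$ by \eqref{eq:probe}.

Take a chain of length $j<k$ that ends earlier. Each $f_v$ has rank at most $2R$, so Lemma \ref{lem:expand} applies to it. By \eqref{eq:probe}, the first terms in that lemma contribute at most $4R^2\lambda$ in total. For each $h$ in the second term, apply \eqref{eq:window} to the next $L$ steps, or to all remaining steps if there are fewer. The maximizing $d$ and the maximizing window policy depend only on $v$, so they extend the chain to a canonical chain of length $j+1$. Therefore
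\[
X_j\le4R^2\lambda+BX_{j+1},\qquad B=8R^3AH .
\]

For a chain of length $k$ we have $f_v=(P_\theta)_v$, since $d_1$ is null for $P^\star$. Condition \ref{cond:order} with $P'=P^\star$, together with \eqref{eq:probe}, gives $X_k\le\kappa(\eta+2\lambda)$. Hence
\[
X_0\le B^k\lambda+B^k\kappa(\eta+2\lambda)\le\Gamma(\eta+2\lambda)\le\varepsilon/4.\qedhere
\]
\end{proof}

\paragraph{STEP 4. Each iteration doubles a determinant.}
We use the following likelihood bound \cite[Propositions B.1 and B.2]{omle}. There are absolute constants $c,c'$ with this property. Suppose at most $E$ episodes are collected adaptively and $\beta\ge c\log(E\mathcal N_\Theta(1/E)/\delta)$. Then, with probability at least $1-\delta/2$, at all times
\begin{equation}\label{eq:mle}
\theta^\star\in\cB,\qquad
\sum_{(\psi,\tau)\in\fD}\nm{P_\theta-P^\star}_\psi^2\le c'\beta\quad\text{for all }\theta\in\cB .
\end{equation}
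Choose
\[
T=H^2R^2\lceil\log_2(1/\lambda)\rceil+1,\qquad
n=\Big\lceil\frac{4\log(2T/\delta)}\varepsilon\Big\rceil,\qquad
N=\Big\lceil\frac{c'\beta A^{2kL}}{4\lambda^2}\Big\rceil .
\]
In each of the first $T$ iterations there are at most $Y=(1+H^2(nT+1))^{k+1}$ splices. These iterations therefore use $O(\beta Z)$ episodes, where
\begin{equation}\label{eq:count}
Z=TY\Gamma^2A^{2kL}/\varepsilon^2 .
\end{equation}
We may thus take $E=O(Z\fc\log(Z\fc/\delta))$ and $\beta=O(\fc\log(E/\delta))$. This $E$ satisfies the bound in the theorem.

Assume \eqref{eq:mle}. If the algorithm stops, its output is $\varepsilon$-accurate because $\theta^\star\in\cB$. If it picks a policy $\pi$ instead, then some $\theta\in\cB$ has $\frac12\nm{P_\theta-P^\star}_\pi>\varepsilon/2$. By the choice of $N$, Lemma \ref{lem:splice} applies to this $\theta$. Hence
\[
\frac\varepsilon2<\sum_\tau\pi(\tau)\big(P^\star(\tau)-P_\theta(\tau)\big)_+
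\le\Pr_{P^\star,\pi}(\tau\text{ has a bad prefix})+\frac\varepsilon4 .
\]
Except with probability $\delta/(2T)$, one of the $n$ fresh trajectories therefore has a bad prefix $\sigma$.

Let $I$ and $j$ witness that $\sigma$ is bad. After the library is updated, the function $\operatorname{sign}(c_{I,j})\,\pi(\cdot\mid\sigma)$ belongs to $\cU_I$. By \eqref{eq:cramer}, $\Delta_I$ more than doubles.

No $\Delta_I$ ever decreases. Let $\overline\Delta_I$ be its value when the library contains every policy. The elements of the second kind ensure that $\lambda^{R^2}\overline\Delta_I\le\Delta_I\le\overline\Delta_I$ throughout. There are at most $H^2$ intervals, so at most $T-1$ doublings occur in total. With probability at least $1-\delta$, the algorithm stops within $T$ iterations and its output is correct. \qed

\subsection{Proof of Proposition \ref{prop:psr}}

Let $\boldsymbol\psi(\sigma)$ list the probabilities of the prefix $\sigma$ followed by each core test. Well-conditioning \cite[Condition 4.3]{omle} provides vectors $\mathbf m(\omega)$ such that $P(\sigma,\omega)=\mathbf m(\omega)^\top\boldsymbol\psi(\sigma)$ and
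\[
\sum_\omega\pi(\omega)|\mathbf m(\omega)^\top x|\le\nm x_1/\gamma\quad\text{for all $\pi$ and $x$.}
\]
A chain of length one with $L=0$ consists of a weight $p$ on $[1,t]$ and a function $d$ with $|d|\le p$. Take $x=\sum_\sigma d(\sigma)\boldsymbol\psi(\sigma)$. Core tests with the same action sequence are disjoint events, so $\nm x_1\le Q\nm{P[d]}_{\nu_{t+1}}$. Since $P'[d]=0$,
\[
\nm{P[d]}_{\max}\le\frac Q\gamma\nm{(P-P')[d]}_{\nu_{t+1}}\le\frac Q\gamma\nm{P-P'}_{p\otimes\nu_{t+1}} .
\]
This is Condition \ref{cond:order}. \qed

\section{Proof of Theorem \ref{thm:context}}

Let $k=M+2$. Fix a chain ending at step $t<H$, and a system $P'$ for which all the $d_i$ are null. Write $p=p_1\otimes\dots\otimes p_k$, and let $\rho$ be the maximum of $\nm{P-P'}_\psi$ over the probes.

Since $|d_i|\le p_i$, and a policy may choose its continuation after each prefix, every $g$ satisfies $\sum_v\chi(v)\nm{g_v}_{\max}\le\nm g_{\max}$. Thus
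\begin{equation}\label{eq:approx}
\sum_v\chi(v)\nm{P_v}_{\max}\le\eta+\sum_v\chi(v)\nm{\widetilde P_v}_{\max}.
\end{equation}

\paragraph{STEP 1. Factorization at the windows.}
Write $v=(o_J,a_J)$. For an assignment $s_J$ of states to the windows, put $z=(s_J,a_J)$, and let $z_i$ be its restriction to $J_i$. Let $z_0$ be empty.

For $\omega_i\in\cW_{I_i}$, let $q_{i,m,z}(\omega_i)$ be the probability, in context $m$, of the observations in $\omega_i$ and the states in $z_i$, given $z_{i-1}$ and the actions in $\omega_i$ and $z_i$. Each window has length $L$, so what follows it depends on the past only through $m$ and that window. For $\omega=(\omega_1,\dots,\omega_k)$ and $\omega'\in\cW_{[t+1,H]}$, this gives
\begin{equation}\label{eq:factor}
\widetilde P(\omega,v,\omega')=\sum_{s_J}\bO(o_J\mid s_J)\sum_mw_m
\Big(\prod_{i=1}^kq_{i,m,z}(\omega_i)\Big)\widetilde P_m(\omega'\mid z_k),
\end{equation}
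where $\bO=\bigotimes_{h\in J}\bO_h$.

Fix $v$, which fixes all the $d_i$, and fix $s_J$. Define
\[
W(m)=w_m\prod_i\ip{p_i}{q_{i,m,z}},\qquad
\xi_i(m)=\frac{\ip{d_i}{q_{i,m,z}}}{\ip{p_i}{q_{i,m,z}}}\in[-1,1],
\]
with $0/0=0$. Because $\nm{\widetilde P_m(\cdot\mid z_k)}_{\max}=1$,
\begin{equation}\label{eq:prod}
\nm{\widetilde P_v}_{\max}\le\sum_{s_J}\bO(o_J\mid s_J)\sum_mW(m)\prod_i|\xi_i(m)| .
\end{equation}

\paragraph{STEP 2. The off-diagonal Gram entries are small.}
For a linear combination $g$ of systems, let $g^{\le t}$ be its marginal on the first $t$ steps, and put
\[
(\mathcal Gg)(\omega,z)=\sum_{o_J}\Big(\prod_{h\in J}G_h(s_h,o_h)\Big)g^{\le t}(\omega,o_J,a_J).
\]
By \eqref{eq:factor}, $(\mathcal G\widetilde P)(\omega,z)=\sum_mw_m\prod_iq_{i,m,z}(\omega_i)$. So, for $i\ne j$,
\[
\sum_mW(m)\xi_i(m)\xi_j(m)
=\Big\langle d_i\otimes d_j\otimes\bigotimes_{l\ne i,j}p_l,\ (\mathcal G\widetilde P)(\cdot,z)\Big\rangle .
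\]
The same pairing vanishes for $\mathcal GP'$, since $d_i$ is null for $P'$. The absolute value of the left side is therefore at most
\[
\zeta(z)=\sum_\omega p(\omega)\big|\mathcal G(\widetilde P-P')(\omega,z)\big|,
\]
which does not depend on the $d_i$. Lemma \ref{lem:gram} and \eqref{eq:prod} now give
\begin{equation}\label{eq:zeta}
\sum_v\chi(v)\nm{\widetilde P_v}_{\max}\le M\sum_v\chi(v)\sum_{s_J}\bO(o_J\mid s_J)\,\zeta(s_J,a_J).
\end{equation}

\paragraph{STEP 3. Summing over the windows.}
Marginalization does not increase the norm. Hence $\nm{(\widetilde P-P')^{\le t}}_{p\otimes\chi'}\le\eta+\rho$ for every policy $\chi'$ on $J$.

With identity sensors, the right side of \eqref{eq:zeta} equals $M\nm{(\widetilde P-P')^{\le t}}_{p\otimes\chi}$, which is at most $M(\eta+\rho)$. In general, use $\chi\le1$ and sum over $o_J$. The right side is then at most
\[
M\sum_z\zeta(z)\le M(A\Lambda)^{kL}\nm{(\widetilde P-P')^{\le t}}_{p\otimes\unif}\le M(A\Lambda)^{kL}(\eta+\rho).
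\]
Together with \eqref{eq:approx}, these bounds prove both claims. \qed

\section{Proofs for Important Subclasses}\label{app:sub}

\subsection{Proof of Theorem \ref{thm:mdp}}

A policy is \emph{memoryless} if its action distribution at step $h$ depends only on $h$ and $o_h$. Let $\nm g_{\rm ml}$ be the maximum of $\nm g_\psi$ over such policies, and let $R=Mr$.

\begin{lemma}\label{lem:ml}
If $f$ is the difference of two mixtures of $M$ rank-$r$ MDPs, then $\nm f_{\max}\le\Gamma'\nm f_{\rm ml}$, where $\Gamma'=(4A^2R^5H)^{2M}$.
\end{lemma}

\begin{proof}
Let $P^\circ$ be one of the $2M$ components. Carry out Step 1 of Appendix \ref{app:main} with
\[
\cU_I=\{u:|u|\le\psi\text{ for some memoryless }\psi\}.
\]
By \eqref{eq:cramer} and maximality, $\nm{c_{I,j}}_{\rm ml}\le1$.

We claim that $\nm\ell_{\max}\le Ar^2\nm\ell_{\rm ml}$ for every $\ell\in\cL_{[t,h]}$. For $h=t$, comparison with the uniform policy proves this. For $h>t$, put $I'=[t+1,h]$, and consider the slice $\ell_x=\ell(x,\cdot)\in\cL_{I'}$ at $x=(o_t,a_t)$. It has the form
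\[
\ell_x=y(o_h,a_h)\prod_{i=t}^{h-1}P_i^\circ(o_{i+1}\mid o_i,a_i)
\]
for some function $y$. Thus $\nm{\ell_x}_\psi$ is the value of $\psi$ in an MDP with terminal reward $|y|$, and a memoryless policy maximizes it. Choose memoryless $\psi_j\ge|u_{I',j}|$. Expanding $\ell_x$ in the basis $(c_{I',j})$ gives
\[
\nm{\ell_x}_{\max}=\nm{\ell_x}_{\rm ml}\le\sum_j|\ip{u_{I',j}}{\ell_x}|\le\sum_j\nm{\ell_x}_{\psi_j}.
\]
Summing over $x$ yields $\nm\ell_{\max}\le A\sum_j\nm\ell_{\unif\otimes\psi_j}$. There are at most $r^2$ terms, which proves the claim.

With $b=Ar^2$, therefore, no prefix is bad for any policy $\pi$. So $F_t$ is the same whichever component serves as $P^\circ$.

Let $X_i$ be the supremum of $F_{t+1}(f[d_1\otimes\dots\otimes d_i])$. Here the $d_l$ live on consecutive intervals covering $[1,t]$, and $d_l$ belongs to the set $\cZ$ built for the $l$-th component. A product of memoryless policies is memoryless. Lemma \ref{lem:expand}, applied with component $i+1$, therefore gives
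\[
X_i\le bR^2\nm f_{\rm ml}+4bAR^3H\,X_{i+1}.
\]
This also covers the case $t=H$, where the value is at most $\nm f_{\rm ml}$. Finally, $X_{2M}=0$, because each component is annihilated by one of the $d_l$. Unrolling gives $\nm f_\pi=X_0\le\Gamma'\nm f_{\rm ml}$.
\end{proof}

By Theorem \ref{thm:context}, every model is $(M+2,1,2M,0)$-conditioned. Run Algorithm \ref{alg} with accuracy $\varepsilon/\Gamma'$, using only memoryless $\pi$ in the stopping test and in the selection. By Lemma \ref{lem:ml}, the output is $\varepsilon$-accurate.

For a memoryless policy, the continuation depends only on the length of the prefix. If one prefix is bad, then so is every prefix of that length, and $n=1$ suffices in Step 4. The factor $TY$ in \eqref{eq:count} then depends on $\varepsilon$ only through $\log(1/\varepsilon)$. This gives the stated bound. \qed

\subsection{Proof of Theorem \ref{thm:own}(a)}

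We use the belief contraction theorem of \cite{gmr}. In an $\alpha$-observable POMDP, let $b_h$ be the posterior of $s_h$ given the history. Let $\widehat b_h$ be the posterior computed from the last $t$ steps alone, starting from a uniform prior. There is an absolute constant $C$ such that, if $t\ge C\alpha^{-4}\log(S/x)$, then $\mathbb E\nm{b_h-\widehat b_h}_1\le x$ under every policy.

Take $R=MS$, $k=M+2$, $\kappa=2M$ and $\eta=\varepsilon/(8\Gamma)$. Apply the theorem with $x=\eta/H$. For each component $P_m$, let $\widetilde P_m$ predict the next observation from $\widehat b_h$ and $a_h$, using the exact posterior during the first $t+1$ steps. Its predictions depend only on the last
\[
L=t+1=O\big(M\alpha^{-4}\log(MSAH/\varepsilon)\big)
\]
observation--action pairs. Replacing one prediction at a time gives
\[
\nm{P_m-\widetilde P_m}_\pi\le\sum_h\mathbb E\nm{b_h-\widehat b_h}_1\le\eta .
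\]
Thus every model is within $\eta$ of an $M$-context system with memory $L$ and identity sensors. Theorems \ref{thm:context} and \ref{thm:main} give the bound. \qed

\subsection{Proofs of the lower bounds}

All three constructions reduce to a search for a password, as in \cite{kal}.

\begin{lemma}\label{lem:needle}
Let $\mathcal S\subseteq\mathcal A^\ell$, and let $P_\emptyset$ and $(P_{\mathbf a})_{\mathbf a\in\mathcal S}$ be systems. Suppose $P_{\mathbf a}(\tau)=P_\emptyset(\tau)$ whenever the first $\ell$ actions of $\tau$ differ from $\mathbf a$. Suppose also that the value of each policy in $P_{\mathbf a}$ is $V$ times its probability of playing $\mathbf a$ along one fixed observation sequence, where $V>2\varepsilon$. Then at least $|\mathcal S|/2-1$ episodes are required.
\end{lemma}

\begin{proof}
Consider an algorithm that uses $N$ episodes. A transcript in which $\mathbf a$ is never played has the same probability under $P_{\mathbf a}$ and $P_\emptyset$. So the probability of success under $P_{\mathbf a}$ is at most
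\[
\Pr\nolimits_\emptyset(\mathbf a\text{ is played})+\Pr\nolimits_\emptyset(\text{the output is $\varepsilon$-optimal for }P_{\mathbf a}).
\]
No policy is $\varepsilon$-optimal for two passwords. The sum of this bound over $\mathbf a\in\mathcal S$ is therefore at most $N+1$.
\end{proof}

In each construction the only reward is $1$, paid for being in the visible state \emph{win} at step $\ell+1$.

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Divide a password of length $\ell=L(M-1)$ into $M-1$ blocks. The context is uniform on $\{0,\dots,M-1\}$. The visible status is \emph{on}, \emph{off} or \emph{win}, and the last two are absorbing. While the status is on, a hidden bit records whether the current block has been correct so far. This bit is determined by the last $L-1$ actions, so each component is $L$-step decodable and has four states.

The status starts on. At the end of block $j$:
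\begin{itemize}
\item a context $m<j$ turns off if the block was wrong;
\item context $j$ turns off if the block was right;
\item a context $m>j$ stays on.
\end{itemize}
Context $0$ moves to win if it survives the last block.

Fix the actions. By induction, the contexts that are on before block $j$ are $j,\dots,M-1$ and exactly one smaller context. Exactly one context turns off in each block, whatever the actions are. Context $0$ survives only under the password. Lemma \ref{lem:needle} applies with $V=1/M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:own}(b)]
Assume $\ell\ge1$, and let $\rho=4\alpha\le1/2$. The states are \emph{good}, \emph{exit}, \emph{dead} and \emph{win}. The two contexts are equally likely and have the same transitions.

The first state is good with probability $1-\rho$ and exit otherwise. From good, the correct action at a step $h<\ell$ leads to the same distribution, and the correct action at step $\ell$ leads to win. Every other transition leads to dead.

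Good emits $1$ and win emits $4$. Exit emits $2$ in the first context and $3$ in the second. Dead emits from the distribution $\mu=(1-\rho,\rho/2,\rho/2,0)$. In the first context, the equation $y=\bO z$ gives
\[
z_{\rm dead}=2y_3/\rho,\quad z_{\rm exit}=y_2-y_3,\quad
z_{\rm good}=y_1-2(1-\rho)y_3/\rho,\quad z_{\rm win}=y_4 .
\]
Hence $\nm z_1\le4\nm y_1/\rho$, and this context is $\alpha$-observable. The second context is symmetric.

The exit state is visited at most once. The mixture is therefore equivalent to the single POMDP in which exit emits $2$ or $3$ with equal probability. In that POMDP, the first observation has law $\mu$. So does every later observation, given the previous state and action, unless the transition is to win.

Thus every action sequence other than the password produces independent observations with law $\mu$. Winning requires both the password and the observations $1,\dots,1$. Lemma \ref{lem:needle} applies with
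\[
V=(1-\rho)^\ell\ge e^{-8\alpha\ell}\ge4\varepsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
We add a revealing action to a combination lock, as in \cite{cwx}, and let the context mask its outcome. The context is a uniform sign $m$. The states are \emph{good}, \emph{dead}, $+1$, $-1$ and \emph{win}. Good and dead emit a blank. The other three states are visible and absorbing.

One action is \emph{peek}, which sends good to $m$ and dead to $-m$. The password has length $\ell=H-1$ and uses the other actions. The first state is good. A correct action keeps it good, except that the last one leads to win. Any other action except peek sends good to dead, and dead changes only under peek.

In either context, the observations before and after a peek determine the state. So both components are 2-step $1$-observable. In the mixture, any action sequence other than the password shows blanks until the first peek, and a repeated fair sign after it. Lemma \ref{lem:needle} applies with $V=1$ and $|\mathcal S|=(A-1)^{H-1}$.
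\end{proof}

\end{document}
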